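\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bs}{\boldsymbol}

\title{A short proof that the shape vector maximizes skewness\\ for scale mixtures of skew-normal vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scale mixture of skew-normal (SMSN) vectors describes asymmetry through a shape vector and tail weight through a scalar mixing variable. Arevalillo and Navarro showed that, under an inequality between the first two moments of the mixing variable, the shape vector gives the most skewed projection. We prove their theorem in a few lines. The skewness of a projection is an odd cubic in the ratio of its mean to its standard deviation, and their inequality makes the coefficients non negative; the Cauchy--Schwarz inequality does the rest. No covariance matrix is inverted, the skewness is not differentiated, and no cases are distinguished. One further estimate shows that the moment inequality can be dropped and that the optimal direction is unique. The usual members of the family serve as examples.
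\end{abstract}

\noindent{\bf Keywords:} Skew-normal scale mixtures. Projection pursuit. Directional skewness. Shape vector.

\section{Introduction}

The multivariate skew-normal (SN) distribution of \citet{ADV1996} is an asymmetric extension of the normal law. In the parameterization of \citet{AC1999}, with location zero, an SN vector $\bs W$ has density
\begin{equation}
2\,\phi_p(\bs w;\bs\Omega)\,\Phi(\bs\eta'\bs w),\qquad \bs w\in\mathbb R^p,\qquad \bs\eta=\bs\omega^{-1}\bs\alpha .
\label{density}
\end{equation}
Here $\bs\Omega$ is positive definite, $\phi_p(\cdot\,;\bs\Omega)$ is the $N_p(\bs 0,\bs\Omega)$ density, $\Phi$ is the $N(0,1)$ distribution function, $\bs\omega$ is the diagonal matrix with entries $\Omega_{ii}^{1/2}$, and $\bs\alpha\in\mathbb R^p$ is the shape parameter. Multiplying $\bs W$ by an independent random scale produces the SMSN family of \citet{BD2001}.

Skewness based projection pursuit looks for the most skewed linear combination of the coordinates of a random vector. The answer is the direction of $\bs\eta$ for SN vectors \citep{L2010} and for skew-t vectors \citep{AN2015}. \citet[Theorem 1]{AN2018} extended this to SMSN vectors whose mixing variable satisfies a moment inequality; see also the journal version \citep{AN2020} and the later formulation as an eigenvector problem \citep{AN2021}. The 2018 proof standardizes the vector by its covariance matrix and identifies the law of each projection. It then differentiates the squared skewness along the variance constraint, signs the derivative in two cases, and recovers the direction by inverting the covariance matrix with the Sherman--Morrison formula.

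The proof given here keeps their plan of reducing the problem to one scalar and applying the Cauchy--Schwarz inequality, but needs none of the steps just listed. They are replaced by identity (\ref{cubic}) below, in which the required monotonicity is visible by inspection. The same identity shows that the moment inequality is unnecessary, which to our knowledge is new for a general mixing variable.

The identity has antecedents. It reparameterizes the univariate skewness formula of \citet[Proposition 3]{C2012}, and the choice of the mean to standard deviation ratio as variable is suggested by the classical SN formula of \citet{A1985}. For the skew-t model, \citet[Proposition 2]{CHT2026} give the same cubic in expanded form; they also prove, by differentiation, that the marginal skewness of that model increases with its shape parameter. A Rayleigh quotient in the scale matrix, like the one in (\ref{ratio}), is used by \citet{J2026} for normal variance-mean mixtures. None of these results is assumed in our proofs.

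Section \ref{model} fixes the model. Section \ref{max} contains the proof, the removal of the moment condition and some examples. Section \ref{summary} concludes.

\section{Scale mixtures of skew-normal distributions}
\label{model}

\begin{definition}
Let $\bs W$ have density (\ref{density}), let $S\ge0$ be independent of $\bs W$ with distribution function $H$, and let $\bs\xi\in\mathbb R^p$. The law of $\bs X=\bs\xi+S\bs W$ is denoted by $SMSN_p(\bs\xi,\bs\Omega,\bs\alpha,H)$.
\end{definition}

This is the model of \citet{AN2018}, who write $\bs W=\bs\omega\bs Z$. The only property of $\bs W$ that we use is its well-known moment generating function,
\begin{equation}
E(e^{\bs t'\bs W})=2\,e^{\bs t'\bs\Omega\bs t/2}\,\Phi(\bs t'\bs\gamma),\qquad
\bs\gamma=\frac{\bs\Omega\bs\eta}{\sqrt{1+\bs\eta'\bs\Omega\bs\eta}} .
\label{mgf}
\end{equation}
To check it, complete the square in (\ref{density}). The left side becomes
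$2e^{\bs t'\bs\Omega\bs t/2}P(N_0-\bs\eta'\bs N\le\bs\eta'\bs\Omega\bs t)$,
with $N_0\sim N(0,1)$ and $\bs N\sim N_p(\bs 0,\bs\Omega)$ independent, and this is the right side.

Put $c_j=E(S^j)$. We assume throughout that $0<c_3<\infty$, since otherwise no projection of $\bs X$ has a skewness. The mixing variable will enter only through
\[
\rho=\frac{c_3}{c_1c_2}\qquad\text{and}\qquad\lambda=\frac{\pi c_2}{2c_1^2}.
\]
The Cauchy--Schwarz inequalities $c_2^2\le c_1c_3$ and $c_1^2\le c_2$ give
\begin{equation}
\rho\ge c_2/c_1^2\ge1 .
\label{rho}
\end{equation}

\section{Skewness maximization}
\label{max}

For a variable $Y$ with mean $\mu_Y$ and standard deviation $\sigma_Y$, let
\[
\gamma_1(Y)=\left\{E\left[\left(\frac{Y-\mu_Y}{\sigma_Y}\right)^3\right]\right\}^2 .
\]
The problem is to maximize $\gamma_1(\bs d'\bs X)$ over $\bs d\ne\bs 0$; the maximum is the index of \citet{MA1973}. As $\gamma_1$ is invariant under changes of location and scale, this is the same as maximizing over projections of unit variance.

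\subsection{Main contribution}

We first express the skewness of a projection through its standardized mean.

\begin{lemma}
\label{lem}
Let $\bs X\sim SMSN_p(\bs\xi,\bs\Omega,\bs\alpha,H)$ and $\bs d\neq\bs0$. Put $Y=\bs d'(\bs X-\bs\xi)$ and $x=\mu_Y/\sigma_Y$. Then
\begin{equation}
\frac{\lambda x^2}{1+x^2}=\frac{(\bs d'\bs\gamma)^2}{\bs d'\bs\Omega\bs d},
\label{ratio}
\end{equation}
and $\gamma_1(\bs d'\bs X)=g(x)^2$, where
\begin{equation}
g(x)=(\rho-1)(3x+x^3)+\rho\,(2-\lambda)\,x^3 .
\label{cubic}
\end{equation}
\end{lemma}

\begin{proof}
Rescale $\bs d$ so that $\sigma_Y=1$, and write $m=\bs d'\bs\gamma$, $v=\bs d'\bs\Omega\bs d$, $k=\sqrt{2/\pi}$. By (\ref{mgf}),
\[
E(e^{s\bs d'\bs W})=\left(1+\tfrac12vs^2\right)\left(1+kms-\tfrac16km^3s^3\right)+O(s^4).
\]
Since $Y=S\,\bs d'\bs W$ has independent factors, its first three moments are
\[
x=c_1km,\qquad 1+x^2=c_2v,\qquad E(Y^3)=c_3kmv\,(3-m^2/v).
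\]
The first two equations give (\ref{ratio}) and turn the third into $E(Y^3)=\rho x(3+3x^2-\lambda x^2)$. Hence $E[(Y-x)^3]=E(Y^3)-(3x+x^3)=g(x)$.
\end{proof}

If $\bs\alpha=\bs0$, then $x=0$ and every projection has zero skewness. Otherwise we have the theorem of \citet{AN2018}.

\begin{theorem}
\label{main}
Let $\bs X\sim SMSN_p(\bs\xi,\bs\Omega,\bs\alpha,H)$ with $\bs\alpha\ne\bs0$, and suppose that $\frac4\pi E(S)^2\ge E(S^2)$. Then $\gamma_1(\bs d'\bs X)$ attains its maximum at $\bs d=\bs\eta=\bs\omega^{-1}\bs\alpha$.
\end{theorem}

\begin{proof}
The hypothesis says that $\lambda\le2$, and $\rho\ge1$ by (\ref{rho}). So $g$ is an odd polynomial with non negative coefficients, and $g(x)^2$ is largest when $x^2$ is largest. By (\ref{ratio}), and because $\bs\gamma$ is a multiple of $\bs\Omega\bs\eta$, it remains to maximize $(\bs d'\bs\Omega\bs\eta)^2/\bs d'\bs\Omega\bs d$. The Cauchy--Schwarz inequality gives
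\begin{equation}
\frac{(\bs d'\bs\Omega\bs\eta)^2}{\bs d'\bs\Omega\bs d}\le\bs\eta'\bs\Omega\bs\eta,
\label{cs}
\end{equation}
with equality exactly when $\bs d$ is proportional to $\bs\eta$.
\end{proof}

This completes the proof of the original result. When $\lambda>2$ the cubic $g$ may eventually decrease, but it never does so within the range of values that $x$ can take. This yields a stronger statement.

\begin{theorem}
\label{general}
Let $\bs X\sim SMSN_p(\bs\xi,\bs\Omega,\bs\alpha,H)$ with $\bs\alpha\ne\bs0$, and assume only that $0<E(S^3)<\infty$. The maximizers of $\gamma_1(\bs d'\bs X)$ are exactly the non-null multiples of $\bs\eta$, and the maximum is $g(x_*)^2$, where
\[
x_*=\sqrt{\frac{\delta^2}{\lambda-\delta^2}},\qquad
\delta^2=\frac{\bs\eta'\bs\Omega\bs\eta}{1+\bs\eta'\bs\Omega\bs\eta}.
\]
\end{theorem}

\begin{proof}
By (\ref{rho}) and $1<\pi/2<2$, we have $\delta^2<1<\lambda<2\rho$. By (\ref{ratio}) and (\ref{cs}), $\lambda x^2/(1+x^2)\le\delta^2$, that is, $|x|\le x_*$, with equality exactly when $\bs d$ is proportional to $\bs\eta$. For $0<u\le x_*$ we have $\lambda u^2\le\delta^2(1+u^2)\le 1+u^2$, so $\rho\ge1$ gives
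\[
\tfrac13\,g'(u)=(\rho-1)(1+u^2)+\rho(2-\lambda)u^2\ \ge\ (2\rho-\lambda)u^2>0 .
\]
Since $g$ is odd, $g(x)^2$ is strictly increasing in $|x|$ for $|x|\le x_*$.
\end{proof}

\subsection{Examples}

With Theorem \ref{general}, the only thing to check for a given model is that $E(S^3)$ is finite. We go through the four models considered by \citet{AN2018}.

\subsubsection{The multivariate SN distribution}

Here $S=1$, so $\rho=1$ and $\lambda=\pi/2$. Formula (\ref{cubic}) reduces to the familiar $g(x)=\frac{4-\pi}{2}x^3$, and we recover the result of \citet{L2010}.

\subsubsection{The multivariate skew-t distribution}

Take $S^{-2}\sim\chi^2_\nu/\nu$ with $\nu>3$. From $c_j=(\nu/2)^{j/2}\,\Gamma(\frac{\nu-j}2)/\Gamma(\frac\nu2)$ we get
\[
\rho=\frac{\nu-2}{\nu-3},\qquad
\lambda=\frac{\pi\,\Gamma(\frac\nu2)^2}{(\nu-2)\,\Gamma(\frac{\nu-1}2)^2}.
\]
With these values, (\ref{cubic}) agrees with formula (19) of \citet{CHT2026} for a single skew-t component. Since $\lambda\to\pi^2/4>2$ as $\nu\downarrow3$, the hypothesis of Theorem \ref{main} fails for $\nu$ close to $3$. Theorem \ref{general} covers every $\nu>3$.

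\subsubsection{The multivariate skew double exponential distribution}

Now $S^2$ has a gamma distribution with shape $(p+1)/2$, and all its moments are finite. Theorem \ref{general} applies in every dimension, so the digamma estimates used by \citet{AN2018} to verify the moment inequality are not needed.

\subsubsection{The multivariate skew-slash distribution}

Take $S=U^{-1/q}$ with $U$ uniform on $(0,1)$ and $q>3$. Then $c_j=q/(q-j)$ for $j\le3$, and
\[
\lambda=\frac\pi2\,\frac{(q-1)^2}{q(q-2)} .
\]
The hypothesis of Theorem \ref{main} holds exactly when $q\ge1+2/\sqrt{4-\pi}\approx3.16$. Theorem \ref{general} covers every $q>3$.

\section{Summary and concluding remarks}
\label{summary}

The skewness of every projection of an SMSN vector, measured from its location, is given by one cubic evaluated at the standardized mean. The moment inequality of Arevalillo and Navarro says precisely that the coefficient $\rho(2-\lambda)$ in (\ref{cubic}) is non negative, and their theorem then follows from the Cauchy--Schwarz inequality. On the range of attainable standardized means it is enough that $\rho\ge1$ and $\lambda<2\rho$, which hold for every mixing variable. A non-null shape vector $\bs\eta$ therefore gives the unique direction of maximal skewness whenever skewness is defined.

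\begin{thebibliography}{99}

\bibitem[Arevalillo and Navarro(2015)]{AN2015}
J.M. Arevalillo, H. Navarro, A note on the direction maximizing skewness in multivariate skew-t vectors, Statistics \& Probability Letters 96 (2015) 328--332.

\bibitem[Arevalillo and Navarro(2018)]{AN2018}
J.M. Arevalillo, H. Navarro, Maximal skewness projections for scale mixtures of skew-normal vectors, arXiv:1806.08144 (2018).

\bibitem[Arevalillo and Navarro(2020)]{AN2020}
J.M. Arevalillo, H. Navarro, Data projections by skewness maximization under scale mixtures of skew-normal vectors, Advances in Data Analysis and Classification (2020), doi:10.1007/s11634-020-00388-6.

\bibitem[Arevalillo and Navarro(2021)]{AN2021}
J.M. Arevalillo, H. Navarro, Skewness-based projection pursuit as an eigenvector problem in scale mixtures of skew-normal distributions, Symmetry 13 (2021) 1056.

\bibitem[Azzalini(1985)]{A1985}
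A. Azzalini, A class of distributions which includes the normal ones, Scandinavian Journal of Statistics 12 (1985) 171--178.

\bibitem[Azzalini and Capitanio(1999)]{AC1999}
A. Azzalini, A. Capitanio, Statistical applications of the multivariate skew normal distribution, Journal of the Royal Statistical Society Series B 61 (1999) 579--602.

\bibitem[Azzalini and Dalla Valle(1996)]{ADV1996}
A. Azzalini, A. Dalla Valle, The multivariate skew-normal distribution, Biometrika 83 (1996) 715--726.

\bibitem[Branco and Dey(2001)]{BD2001}
M.D. Branco, D.K. Dey, A general class of multivariate skew-elliptical distributions, Journal of Multivariate Analysis 79 (2001) 99--113.

\bibitem[Capitanio(2012)]{C2012}
A. Capitanio, On the canonical form of scale mixtures of skew-normal distributions, arXiv:1207.0797 (2012).

\bibitem[Chen et~al.(2026)]{CHT2026}
X. Chen, P.R. Hansen, C. Tong, Convolution skew-$t$ distributions, arXiv:2610.41171 (2026).

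\bibitem[Javed(2026)]{J2026}
F. Javed, The kurtosis of normal variance-mean mixtures, arXiv:2606.22951 (2026).

\bibitem[Loperfido(2010)]{L2010}
N. Loperfido, Canonical transformations of skew-normal variates, TEST 19 (2010) 146--165.

\bibitem[Malkovich and Afifi(1973)]{MA1973}
J.F. Malkovich, A.A. Afifi, On tests for multivariate normality, Journal of the American Statistical Association 68 (1973) 176--179.

\end{thebibliography}

\end{document}
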